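# Refractory Complexity of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network, finite automaton, refractory period, energy complexity, optimal size

## Abstract

The energy complexity of a recurrent threshold network bounds the number of neurons that fire simultaneously, but it allows the same few neurons to fire all the time. In this paper, we ask what it costs to let every neuron rest. We prove that any deterministic finite automaton with $m$ states can be simulated, with constant time overhead, by a network of optimal size $O(\sqrt m)$ in which each hidden neuron stays silent for $m^{1/4-\varepsilon}$ steps after every spike. The exponent $1/4$ cannot be improved. More generally, for time overhead $\tau$ above an absolute constant, refractory period $r\ge\tau$, and at least polylogarithmic energy $e$, the necessary and sufficient size is
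$$\sqrt m+r+\frac{r\,m^{1/4}}{\sqrt\tau}+\frac{r\sqrt m}{e\,\tau}$$
up to polylogarithmic factors. The last three terms remain necessary if only the long-run firing rate of each neuron is bounded by $1/r$. Thus, in an optimal-size network, neurons can rest for many input bits only if many of them fire at once.

## 1 Introduction

The metabolic cost of spikes forces the activity of the brain to be sparse (Lennie, 2003). Neuroscience distinguishes two kinds of sparseness (Willmore & Tolhurst, 2001). *Population* sparseness means that few neurons are active at any instant, while *lifetime* sparseness means that each neuron is active at few instants. The first kind is captured by the energy complexity of threshold circuits (Uchizawa et al., 2006), which Šíma (2014) extended to recurrent networks. The recent bound on the activity of recurrent spiking networks due to Wang (2026) also concerns the population as a whole.

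The standard task for a binary recurrent network is to simulate a deterministic finite automaton with $m$ states. The size needed was reduced from $O(m)$ (Minsky, 1967) to $O(m^{3/4})$ (Alon et al., 1991) and then to $O(\sqrt m)$. The last bound is called optimal because it is tight for polynomial weights (Indyk, 1995) and for logarithmic state codes (Horne & Hush, 1996). Šíma (2014) achieved this size $s$ with energy $O(e)$ and time overhead $O(s/e)$ per input bit, for any $e$ between $\log s$ and $s$. In his network, however, the load is uneven: a neuron storing a state bit may fire without interruption.

This leads to the question we study: *how many neurons are needed if each of them must rest for $r$ steps after every spike?* A ring of $r$ copies of an optimal-size network, used in turn, has size $O(r\sqrt m)$. We are not aware of any better upper bound, or of any nontrivial lower bound depending on $r$. The difficulty is that the transitions are stored in fixed weights, and the input decides which of them are read and how often.

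We answer the question up to polylogarithmic factors. For $r\ge\tau$, with $\tau$ above an absolute constant and $e$ at least polylogarithmic, the required size is
$$\widetilde\Theta\left(\sqrt m+r+\frac{r\,m^{1/4}}{\sqrt\tau}+\frac{r\sqrt m}{e\,\tau}\right).\tag{1}$$
For constant time overhead, the ring is therefore essentially the best solution at polylogarithmic energy, whereas higher energy saves a factor of up to $m^{1/4}$. In addition, we show that a refractory period of $m^{1/4-\varepsilon}$ costs only a constant factor over the optimal size. At that size, however, the energy must be almost as large as the refractory period, so the two kinds of sparseness are in conflict. Our lower bounds assume nothing about the weights, the encoding of states, or the order of updates.

Several ingredients come from earlier work. The construction uses the decomposition into injective functions due to Lupanov (1973), in the form given by Šíma (2014). It also uses replication along expanders (Upfal & Wigderson, 1987), online matching by successive levels (Musatov et al., 2011), and batch codes (Ishai et al., 2004) obtained from graphs of girth eight (Rawat et al., 2016). The lower bound rests on the idea that avoiding repetitions requires memory, which appears in mirror games (Garg & Schneider, 2019) and in missing item finding (Stoeckl, 2023).

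The rest of the paper proceeds as follows. Section 2 gives the definitions, and section 3 states the upper bound and outlines its proof. Section 4 distributes the transition function over tables, which section 5 turns into a network. The lower bound is proved and compared with the upper bound in section 6. Section 7 lists some open problems.

## 2 Neural Automata and Their Firing Rates

We use the model of Šíma (2014). A *neural network* $N$ of *size* $s$ has a set $V$ of $s$ neurons, integer weights $w(i,j)$, integer thresholds $\theta(j)$, and a fixed initial state. Its state at time $t$ is $\mathbf y^{(t)}\in\{0,1\}^V$, and neuron $j$ *fires* (emits a *spike*) at time $t$ if $y_j^{(t)}=1$. A sequence of update sets $\alpha_t\subseteq V$ is fixed in advance. A neuron $j\in\alpha_{t+1}$ fires at time $t+1$ iff its *excitation* $\sum_i w(i,j)y_i^{(t)}-\theta(j)$ is nonnegative. The other neurons keep their states. Our constructions update all neurons at every step.

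A *computation* is the sequence of states on an infinite input $x_1x_2\ldots$, where the input neuron is clamped to $y^{(t)}_{\rm in}=x_i$ for $\tau(i-1)\le t<\tau i$. The integer $\tau\ge1$ is the *time overhead*. Network $N$ *simulates* an automaton $A$ over $\{0,1\}$ if, in every computation and for every $i\ge0$, the output neuron out fires at time $\tau i$ iff $A$ accepts $x_1\ldots x_i$. The *energy* of $N$ is the largest number of neurons that fire simultaneously in any computation.

Since the activity of in and out is dictated by the task, we restrict only the remaining, *hidden* neurons. We say that $N$ has *refractory period* $r$ if, in every computation, any two spikes of the same hidden neuron are at least $r$ steps apart. This is a property of the computations, and it adds no internal memory to the neurons. A weaker requirement is a bound on the *peak rate*
$$\rho=\limsup_{t\to\infty}\ \frac1t\,\max\sum_{u=1}^{t}y_j^{(u)},\tag{2}$$
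where the maximum is over all computations and all hidden neurons $j$. Refractory period $r$ implies $\rho\le1/r$.

Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\widetilde\Theta$ hides factors polynomial in $\log(mr)$. Throughout, $m$ is sufficiently large.

## 3 Neural Automata with a Long Refractory Period

**Theorem 1** *There are absolute constants $\tau_0$ and $C$ such that, for all integers $r\ge\tau\ge\tau_0$, any deterministic finite automaton $A$ with $m$ states can be simulated with time overhead $\tau$ and refractory period $r$ in each of the following ways.*

1. *If $r\le\sqrt\tau\,m^{1/4-\varepsilon}$ for a fixed $\varepsilon>0$, then size $O(\sqrt m)$ and energy $O(m^\varepsilon r/\tau)$ suffice.*
2. *For any $e\ge\log^Cm$, energy at most $e$ is achieved with size*
$$O\left(\left(\sqrt m+r+\frac{r\,m^{1/4}}{\sqrt\tau}+\frac{r\sqrt m}{e\,\tau}\right)\log^Cm\right).$$

**Proof:** We begin with an outline, which sections 4 and 5 fill in. The input is cut into *epochs* of $h$ bits. Each epoch is served by a *bank* of roughly $\sqrt m$ neurons, which stores the transition function redundantly. Any $h$ distinct transitions can be read from a bank, one after another, without firing any of its neurons twice.

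To find unused neurons, the network carries a *history* of the current epoch, which also answers repeated requests. The history takes roughly $h$ active neurons and moves to fresh neurons at every step. About $r/(h\tau)$ banks are used in turn. The size is thus roughly $r\sqrt m/(h\tau)+rh$ and the energy roughly $h$, and the best choice of $h$ gives (1).

## 4 The Transition Function Distribution

Let $\ell$ be the least multiple of 4 with $\ell\ge\log m+2$, and let $n=2^{\ell/4}$, so that $m^{1/4}\le n=O(m^{1/4})$. We encode the states of $A$ by $\ell-1$ bits, one of which marks the final states. A state and an input bit form an $\ell$-bit *key*, and the transition function extends to a map $f:\{0,1\}^\ell\to\{0,1\}^{\ell-1}$.

The construction has two integer parameters, $h$ and $q=2^b$, such that
$$1\le h\le n,\qquad \ell\le q\le n^{1/48}.\tag{3}$$
Put $P=q^3$ and $T=\lfloor\ell/(3b)\rfloor\ge64$. Fix $T$ disjoint *segments* of $3b$ bit positions. For a key $z$ and $\mu\in[T]$, let $z_\mu\in\mathbb F_q^3$ be the content of the $\mu$th segment, and let $z^\mu$ be $z$ with this segment set to zero. The set $Z_\mu$ of all keys $z^\mu$ has $n^4/P$ elements.

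An *address* is a triple $(a,p,a')$, where $a$ is one of $n^2/P$ *row groups*, $p\in\mathbb F_q^3$, and $a'$ is one of $n^2/P^2$ *column groups*. We identify the addresses with the strings of $\ell-6b$ bits.

**Lemma 1** *There are functions $g_1,\dots,g_8$ from keys to addresses with the following properties.*

1. *For all $i$ and $\mu$, every address has at most $4P$ preimages in $Z_\mu$ under $g_i$.*
2. *Let $G_1,\dots,G_8$ be sets of groups and let $S$ be a set of at most $h$ keys. If the row group or the column group of $g_i(z)$ lies in $G_i$ for all $z\in S$ and all $i$, then $|S|\le\sum_i|G_i|$.*
3. *Each $g_i$ is computed by a threshold circuit of depth 4 and size $4n+O(hP\ell^2)$, in which $O(hP\ell^2)$ gates fire on any input.*

**Proof:** Write $z[1],\dots,z[4]$ for the quarters of $z$, and let $J=24hP\ell$. Choose each output bit of each $g_i$ independently as
$$\bigoplus_{j=1}^{J}\ \prod_{u=1}^{4}\chi_{ju}(z[u]),\tag{4}$$
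where the $\chi_{ju}$ are independent, uniformly random Boolean functions. One layer of $4n$ gates, four of which fire, decodes the quarters into unary. Each product in (4) is then a single threshold gate, and the parity takes two more layers with $J+1$ gates. This proves property 3.

We next use the standard passage from small bias to approximate independence (Naor & Naor, 1993). The sum modulo 2 of one product in (4) over a nonempty set of keys is a nonzero 4-linear form in the truth tables of $\chi_{j1},\dots,\chi_{j4}$. It therefore equals 1 with probability between $1/16$ and $1/2$. Hence every nonempty parity of bits of the values of $g_i$ has bias at most $(7/8)^J\le2^{-4hP\ell}$. By Fourier inversion, any event concerning the values of $g_i$ on at most $4hP$ fixed keys is at most twice as likely as for a uniformly random function.

Consequently, property 1 fails with probability at most
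$$8Tn^4\cdot2\binom{n^4/P}{4P}\left(\frac{P^2}{n^4}\right)^{4P}\le16Tn^4\,4^{-P}=o(1).$$

Consider a violation of property 2 with $|S|=k\ge1$. There are at most $n^{4k}$ choices of $S$, and at most $n^{2k}$ choices of the sets $G_i$ with total size below $k$. A uniform address has a group in $G_i$ with probability at most $kP^2/n^2\le n^{-7/8}$, by (3). Thus property 2 fails with probability at most $\sum_{k\ge1}n^{6k}\cdot2^8n^{-7k}=o(1)$. $\square$

A *bank* consists of $40T^2$ *tables*, indexed by $(\lambda,\mu,i)\in[5T]\times[T]\times[8]$. We call $\lambda$ the *level*. Each table has its own copies of all the groups. In table $(\lambda,\mu,i)$, key $z$ *uses* the row group and the column group of $g_i(z^\mu)$.

Keys arrive one by one. A group of a table is *full* once it is used by $q$ keys assigned to that table. Each arriving key is assigned to the lexicographically first table in which neither of its groups is full.

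**Lemma 2** *In any sequence of at most $h$ distinct keys, every key is assigned to a table.*

**Proof:** Discard any key that finds no table, and let $S_\lambda$ be the set of keys not assigned to a level below $\lambda$, including the discarded ones. At most $2|S_\lambda|/q$ groups of level $\lambda$ ever become full. Every key in $S_{\lambda+1}$ has a full group in every table of level $\lambda$. Hence, by property 2 of lemma 1,
$$|\{z^\mu: z\in S_{\lambda+1}\}|\le2|S_\lambda|/q\qquad\text{for every }\mu\in[T].$$

The inequality of Loomis and Whitney (1949) states that, for a finite subset $S$ of a product of $T$ sets, $|S|^{T-1}$ is at most the product of the sizes of the $T$ projections that delete one factor. We apply it to the segments, attaching any leftover bits to the last one, which can only shrink the last projection. This gives $|S_{\lambda+1}|^{1-1/T}\le2|S_\lambda|/q$. Since $|S_{\lambda+1}|\le n<q^{3(T+1)/4}\le q^{4T/5}$, we obtain
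$$|S_{\lambda+1}|\le2q^{-1/5}|S_\lambda|\le q^{-1/6}|S_\lambda|.$$
Therefore $|S_{5T+1}|\le q^{4T/5-5T/6}<1$. $\square$

A group may still be used $q$ times, and these uses must involve different neurons. For this we take the batch code of Rawat et al. (2016) on the graph of Wenger (1991). Let $\mathcal L$ be the set of lines in $\mathbb F_q^3$ whose direction is $(1,\xi,\xi^2)$ for some $\xi\in\mathbb F_q$. There are $P$ such lines, and $q$ of them pass through each point. Let $\Sigma=\mathbb F_q^3\cup\mathcal L$. For $p\in L\in\mathcal L$, define the *recovery set*
$$R(p,L)=(L\setminus\{p\})\cup\{L\}\subseteq\Sigma,$$
which consists of $q-1$ points and one line.

**Lemma 3** *Given a point $p$ and fewer than $q$ recovery sets, there is a line $L\in\mathcal L$ through $p$ such that $R(p,L)$ is disjoint from all of them.*

**Proof:** It suffices to show that a set $R(p_1,L_1)$ meets $R(p,L)$ for at most one line $L$ through $p$. If $p\in L_1$, then any other line through $p$ shares only $p$ with $L_1$, and $p\notin R(p,L)$. If $p\notin L_1$, two lines through $p$ meeting $L_1$ would form a triangle with it. Its three directions would be distinct and linearly dependent, which the Vandermonde determinant excludes. $\square$

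The next lemma is the decomposition due to Lupanov (1973); compare lemma 1 of Šíma (2014).

**Lemma 4** *If $|B|\le4P$, then any map $\varphi:B\to\{0,1\}^{3b+3}$ equals $\varphi_0\oplus\varphi_1$ for two injective maps $\varphi_0,\varphi_1:B\to\{0,1\}^{3b+3}$.*

**Proof:** Choose the values of $\varphi_0$ one at a time and put $\varphi_1=\varphi\oplus\varphi_0$. Injectivity of the two maps forbids at most $2(|B|-1)$ of the $8P$ possible values. $\square$

We now define the contents of table $(\lambda,\mu,i)$. For $y\in Z_\mu$ and a point $p'$, let $f_{p'}(y)$ be the value of $f$ on $y$ with $p'$ written into its $\mu$th segment. For a line $L'$, let $f_{L'}=\bigoplus_{p'\in L'}f_{p'}$. Then, for every key $z$ and every $L'\in\mathcal L$ through $z_\mu$,
$$f(z)=\bigoplus_{\sigma\in R(z_\mu,L')}f_\sigma(z^\mu).\tag{5}$$

Pad all these values with zeros and cut them into $T+1$ *digits* of $3b+3$ bits. A *column* is a tuple $\kappa=(a',\sigma,d,\eta,v)$, where $a'$ is a column group, $\sigma\in\Sigma$, $d\in[T+1]$, $\eta\in\{0,1\}$, and $v\in\{0,1\}^{3b+3}$ is its *label*. There are $32(T+1)n^2$ columns.

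For each address $(a,p,a')$ and each $\sigma$ and $d$, apply lemma 4 to the $d$th digit of $f_\sigma$ on the set $B=Z_\mu\cap g_i^{-1}(a,p,a')$. This is allowed by property 1 of lemma 1. Writing $\langle y\rangle$ for the nonnegative integer with binary code $y$, define
$$W(a,p,\kappa)=\begin{cases}\langle y\rangle&\text{if }y\in B\text{ and }\varphi_\eta(y)=v,\\-1&\text{if there is no such }y.\end{cases}\tag{6}$$

Suppose that $g_i(z^\mu)=(a,p,a')$ and $z_\mu\in L'$. Call a column $\kappa=(a',\sigma,d,\eta,v)$ *matching* if $\sigma\in R(z_\mu,L')$ and $W(a,p,\kappa)=\langle z^\mu\rangle$. By (5) and (6), exactly $2q$ columns match for each $d$, and
$$\text{the }d\text{th digit of }f(z)\text{ is the bitwise parity of their labels.}\tag{7}$$

## 5 The Network Implementation

The network consists of $\nu=\lceil r/(h\tau)\rceil+1$ banks and a ring of $\nu h$ *controllers*. Each controller processes one input bit and hands over to the next controller. Each bank is attached to $h$ consecutive controllers, whose work constitutes an epoch. Below, $M$ denotes an integer large enough to dominate all the other weights and the original threshold of the neuron concerned.

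### 5.1 Tables Find the Matching Columns

A table has three layers. The first contains a *row neuron* $(a,\sigma)$ for each row group $a$ and $\sigma\in\Sigma$, and an *enabling neuron* $(a',\sigma)$ for each column group $a'$ and $\sigma\in\Sigma$. The table also receives an $\ell$-bit *probe* $\pi$ from a controller.

For each column $\kappa=(a',\sigma,d,\eta,v)$, consider the following linear form in the row neurons and the probe bits:
$$\zeta_\kappa=\sum_a\left(\sum_{L\in\mathcal L}y_{(a,L)}\sum_{p\in L}W(a,p,\kappa)-\sum_{p\in\mathbb F_q^3}y_{(a,p)}W(a,p,\kappa)\right)-\langle\pi\rangle.$$
The second layer has two *comparators* for $\kappa$, which test $\pm\zeta_\kappa+My_{(a',\sigma)}\ge M$. They can fire only in the step after $(a',\sigma)$ fires. The third layer has a *match neuron* for $\kappa$, which computes their conjunction. A table thus has $O(Tn^2)$ neurons.

**Lemma 5** *Let $g_i(z^\mu)=(a,p,a')$, $p\in L$, and $z_\mu\in L'$. Suppose that, at time $t$, the probe is $z^\mu$ and the active neurons of the first layer are exactly those in $\{a\}\times R(p,L)$ and $\{a'\}\times R(z_\mu,L')$. Then the match neurons that fire at time $t+2$ are exactly those of the matching columns.*

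**Proof:** In $\zeta_\kappa$, the contributions of the points of $L\setminus\{p\}$ cancel, leaving $W(a,p,\kappa)-\langle z^\mu\rangle$. Both comparators fire iff they are enabled and this number is zero. $\square$

Such an *access* produces $O(qTP)$ spikes. Every neuron of the table belongs to a single pair consisting of a group and an element $\sigma\in\Sigma$. It fires during an access only if that group is used with a recovery set containing $\sigma$, and then at most once.

### 5.2 Controllers Select Unused Neurons

We first describe a controller as a feedforward circuit. It receives the input bit, the current state of $A$, and the history. The history has $h$ slots of $O(\ell)$ bits. For each distinct key met so far in the epoch, one slot is marked as occupied and records the key, its value, its table, its address, and the two lines used to read it. The controller forms the current key $z$ and proceeds as follows.

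1. It compares $z$ with all recorded keys. If $z$ is found, the recorded value is the new state, and no table is accessed.
2. It computes the $8T$ addresses $g_i(z^\mu)$.
3. For each table, it counts the records of that table that use the row group of $z$, and likewise the column group. It selects the first table where both counts are below $q$. Such a table exists by lemma 2. Let $(a,p,a')$ be the address of $z$ there.
4. It selects the first line $L$ through $p$ for which $R(p,L)$ avoids the recovery sets recorded for row group $a$ of this table. It selects $L'$ through $z_\mu$ in the same way for column group $a'$. These lines exist by lemma 3.
5. It emits a *request*, consisting of a unary code of the table, binary codes of $a$ and $a'$, and the characteristic vectors of the two recovery sets. One step later, it emits the probe $z^\mu$.
6. It computes $f(z)$ from the match neurons by (7), and outputs the new state and the updated history. The last controller of an epoch outputs the empty history instead.

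Each neuron in the first layer of a table is a conjunction of literals of the request, at least one of them positive. Hence lemma 5 applies to the selected table, and all tables stay silent in the absence of a request. By step 4, **no neuron of a bank fires twice in an epoch**.

All six steps have constant depth. Steps 1, 3, and 4 treat all slots, tables, and lines in parallel. They need only equality tests, counting thresholds, conjunctions, disjunctions, and functions of $O(b)$ bits. The latter include the test whether two recovery sets meet, as well as the characteristic vectors in step 5, and they have depth-two circuits of size $q^{O(1)}$. Step 2 is covered by lemma 1. In step 6, each bit of $f(z)$ is the parity of the number of active neurons in a fixed set of match neurons of the bank. This number is at most $2q$, so $2q+1$ gates in two layers suffice.

Since $T\le\ell\le q$, the controller has $O(Tn)+hq^{O(1)}$ gates, of which $hq^{O(1)}$ fire on any input. Its depth, including the three layers of the tables, is bounded by an absolute constant, which we denote by $\tau_0-1$.

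### 5.3 Timing and Complexity of the Network

By inserting copying gates, arrange each controller in layers $0,\dots,\tau$ so that connections join only consecutive layers. Layer 0 holds the state and the history, and the input neuron feeds layer 1. The layers beyond $\tau_0-1$ merely copy the result, using $O(h\ell)$ neurons each. Identify layer $\tau$ of each controller with layer 0 of the next one. This gives a ring of $\nu h\tau$ layers.

Add to each layer a *clock neuron* that copies the clock of the preceding layer. Give every other neuron of the ring weight $M$ from the preceding clock, and raise its threshold by $M$. Initially, layer 0 of the first controller holds an active clock, the initial state of $A$, and the empty history. All other hidden neurons are passive.

By induction on $t$, only layer $t\bmod\nu h\tau$ of the ring can be active at time $t$, and it computes as in the feedforward circuit. In particular, a bank can be connected by identical weights to all of its $h$ controllers, since only one of them works at a time. The output neuron computes the disjunction, over all controllers, of the bit marking final states in layer $\tau-1$. Initially it indicates whether $A$ accepts the empty word. Thus the network simulates $A$ with time overhead $\tau$.

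Two spikes of a neuron of the ring are at least $\nu h\tau\ge r$ steps apart. A neuron of a bank fires at most once in an epoch, and two epochs of the same bank are separated by $(\nu-1)h\tau\ge r$ steps. Hence the network has refractory period $r$.

Assume $h\le\lceil r/\tau\rceil$, so that $\nu=O(r/(h\tau))$. A bank has $O(T^3\sqrt m)$ neurons. Therefore, for an absolute constant $c_0$, the energy is at most $hq^{c_0}$ and the size is
$$O\left(\frac{T^3r\sqrt m}{h\tau}+\frac{Tr\,m^{1/4}}{\tau}+\frac{rhq^{c_0}}{\tau}+rh\ell\right).\tag{8}$$

For part 1, take $h=\lceil r/\tau\rceil$, and let $q$ be the largest power of two with $q^{c_0}\le m^\varepsilon$ and $q\le n^{1/48}$. Then (3) holds, $T=O(1)$, $r/\tau\le m^{1/4}$, and $rh\le2r^2/\tau\le2m^{1/2-2\varepsilon}$. Every term of (8) is thus $O(\sqrt m)$, and the energy is $O(m^\varepsilon r/\tau)$.

For part 2, let $q$ be the least power of two with $q\ge\ell$, and take
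$$h=\max\left\{1,\left\lfloor\min\left\{\frac r\tau,\ \frac e{q^{c_0}},\ \frac{m^{1/4}}{\sqrt\tau}\right\}\right\rfloor\right\}.$$
For sufficiently large $C$, the energy is at most $e$. Moreover,
$$\frac1h\le2\left(\frac\tau r+\frac{q^{c_0}}e+\frac{\sqrt\tau}{m^{1/4}}\right)\qquad\text{and}\qquad h\le1+\frac{m^{1/4}}{\sqrt\tau}.$$
Substituting these bounds into (8) finishes the proof of theorem 1. $\square$

## 6 The Matching Lower Bound

We now show that the history cannot be avoided. At any moment, the input can choose among almost $\sqrt m$ different spikes to provoke. A network with few active neurons soon forgets these choices, and the input can then overload some neuron.

Let $k=\lfloor\log m\rfloor$. For $F:\{0,1\}^k\to\{0,1\}$, let $A_F$ be the automaton that stores the last $k$ input bits, starting from $0^k$, and accepts iff $F$ equals 1 on them. We add unreachable states to obtain exactly $m$ states.

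A *snapshot* of a network is a pair $\omega=(t,\mathbf y^{(t)})$ that occurs in some computation, and a *path* is a contiguous part of a computation. A path ending in $\omega$ can be continued by any path starting in $\omega$, because the current input bit is part of the state and the update sets depend only on time. Put $\Delta=(k+1)\tau$. For a hidden neuron $j$, let $K_j(\omega)$ be the largest number of spikes of $j$ at times $t+1,\dots,t+\Delta$ on a path from $\omega$.

**Lemma 6** *There are an absolute constant $c_1>0$ and a function $F$ with the following properties.*

1. *The eight subfunctions obtained by fixing the first three arguments of $F$ are distinct.*
2. *Every snapshot $\omega$ of every network simulating $A_F$ with time overhead $\tau\le\sqrt m$ satisfies $\sum_jK_j(\omega)\ge c_1\sqrt m/k^2$.*

**Proof:** Almost all functions have property 1. Let $\mathcal F$ be the set of functions violating property 2. We show that $\mathcal F$ is small by giving its members short descriptions.

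For each $F\in\mathcal F$, fix a violating network and snapshot $\omega=(t,\mathbf y)$, and write $K_j=K_j(\omega)$ and $K=\sum_jK_j$. Let $t_1$ be the least multiple of $\tau$ greater than $t$. The states of all neurons other than in at time $t_1$ are determined by $\omega$. Each $x\in\{0,1\}^k$, presented from time $t_1$, defines a *run* that ends at time $t_1+k\tau\le t+\Delta$ with output $F(x)$. Apart from in, only the neurons of $U=\{{\rm out}\}\cup\{j:K_j>0\}$ fire in these runs, and $|U|\le K+1$.

For $j\in U$, regard its threshold and its weights from $U\cup\{{\rm in}\}$ as an unknown vector in $\mathbb R^D$, where $D=|U|+2$. Each update of $j$ in a run imposes a linear constraint: the excitation is at least 0 if $j$ fires, and at most $-1$ otherwise. The actual integer parameters satisfy all these constraints. For a set $X$ of runs, let $\mathbf w_j(X)$ be the unique solution of their constraints with the least Euclidean norm.

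By the optimality conditions, $\mathbf w_j(X)$ is a nonnegative combination of the inward normals of the tight constraints. By Carathéodory's theorem, at most $D$ of them suffice, and any subsystem containing these has the same least-norm solution. Hence at most $D$ runs $x\in X$ satisfy $\mathbf w_j(X\setminus\{x\})\ne\mathbf w_j(X)$.

Given an ordering of $\{0,1\}^k$, call $(j,x)$ an *exception* if $\mathbf w_j$ changes when run $x$ is added to the preceding runs. We use backward analysis (Seidel, 1991). In a uniformly random ordering, the $i$th run is uniform among the first $i$ runs, so it gives an exception for $j$ with probability at most $D/i$. The expected number of exceptions for $j$ is therefore at most $D(k+1)$.

The description of $F$ lists $\tau$, $|U|$, the states of $U$ at time $t_1$, and the next $k\tau$ update sets restricted to $U$. It also lists every exception $(j,x)$ together with the firing times of $j$ in run $x$.

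Given the ordering, this determines all the runs, and hence $F$. Indeed, once the runs preceding $x$ are known, so are their least-norm solutions. If $(j,x)$ is not an exception, the solution for $j$ satisfies the constraints of run $x$, and otherwise the spikes of $j$ are listed. Run $x$ can thus be reconstructed step by step.

An exception takes $O(kK_j)$ bits for a hidden neuron $j$ and $O(k\tau)$ bits for out. The expected length of the description is consequently
$$O\big(k^2(K+3)(K+\tau)\big)\le2^k/8,$$
provided that $c_1$ is small enough. By Markov's inequality and averaging, a single ordering gives descriptions of length at most $2^k/4$ to at least half of $\mathcal F$. Hence $|\mathcal F|\le2^{2^k/4+2}$, which is a vanishing fraction of all functions. $\square$

From now on, $F$ is the function from lemma 6.

**Lemma 7** *Every network of size $s$ and peak rate $\rho$ that simulates $A_F$ satisfies $s\rho\ge1/2$.*

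**Proof:** Consider the eight inputs $uuu\ldots$ with $u\in\{0,1\}^3$. At any time $t\ge2\tau$, their last three presented bits form eight different words. The eight network states are then different, since otherwise appending $k-3$ arbitrary bits would contradict property 1 of lemma 6. At most four states have no active hidden neuron. So the eight computations together contain at least $4(t-2\tau)$ hidden spikes up to time $t$, which gives $8s\rho\ge4$. $\square$

**Theorem 2** *There is an absolute constant $c>0$ such that, for every sufficiently large $m$, some automaton with $m$ states has the following property. Every network simulating it with size $s$, time overhead $\tau$, energy $e$, and peak rate $\rho$ satisfies $s\rho\ge1/2$ and*
$$\tau\cdot s\rho\cdot\min\{e,s\rho\}\ \ge\ \frac{c\sqrt m}{\log^3m\,\log(sm)}.\tag{9}$$
*If the network has refractory period $r\ge\tau$, then also $s\ge c\sqrt m/\log^3m$.*

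**Proof:** We take $A_F$. If $\tau>\sqrt m$, all the claims follow from lemma 7, using $e\ge1$ and $\rho\le1/r$. So let $\tau\le\sqrt m$, and put $K^*=c_1\sqrt m/k^2$. Refractory period $r\ge\tau$ implies $K_j(\omega)\le k+1$ for all $j$, whence $s\ge K^*/(k+1)$ by lemma 6. It remains to prove (9).

We first choose a starting snapshot. For $\omega=(t,\mathbf y)$ and a hidden neuron $j$, let $\phi_j(\omega)$ be the largest number of spikes of $j$ at times $1,\dots,t$ in a computation through $\omega$. Different neurons may attain this maximum in different computations. Put $\gamma=2s\rho\ge1$. By (2), the quantity $\sum_j\phi_j(\omega)-\gamma t$ tends to $-\infty$ as $t\to\infty$, uniformly in $\mathbf y$. It therefore attains its maximum at some snapshot $\omega_0=(t_0,\mathbf y_0)$.

For a snapshot $\omega=(t,\mathbf y)$ reachable from $\omega_0$, let $\psi_j(\omega)$ be the largest number of spikes of $j$ at times $t_0+1,\dots,t$ on a path from $\omega_0$ to $\omega$. Concatenating paths gives $\phi_j(\omega)\ge\phi_j(\omega_0)+\psi_j(\omega)$. By the choice of $\omega_0$,
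$$\sum_j\psi_j(\omega)\le\gamma\,(t-t_0).\tag{10}$$

Let $E=\lfloor\min\{e,2\gamma\}\rfloor\ge1$ and $H=\lfloor2\log(4\Delta s^E)\rfloor+1$. We claim that
$$4H\Delta\gamma>K^*.\tag{11}$$

Suppose not. We generate a random path from $\omega_0$ in $2H$ rounds of $\Delta$ steps. In a round that starts at $\omega'$, choose a *target* $(j,u)$ uniformly among the pairs with $1\le u\le K_j(\omega')$. Then follow a path on which $j$ fires at least $u$ times during this round. By lemma 6, each round offers at least $K^*$ targets.

By (10), the whole path contains at most $2H\Delta\gamma$ hidden spikes. Hence one of its last $H\Delta$ snapshots has at most $2\gamma$, and so at most $E$, active hidden neurons. Counting the time, the states of in and out, and the set of active hidden neurons, there are at most $4H\Delta s^E$ possibilities for such a snapshot.

Fix one of them, say $\omega$. If the random path passes through $\omega$, then each of its first $H$ targets $(j,u)$ satisfies $u\le\psi_j(\omega)$. By (10), the pairs with this property form a fixed set of size at most $2H\Delta\gamma\le K^*/2$. Whatever happened in the earlier rounds, a target falls into this set with probability at most $1/2$. Thus the path passes through $\omega$ with probability at most $2^{-H}$.

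It follows that $2^H\le4H\Delta s^E<H2^{H/2}$, which is false because $H\ge4$. This proves (11). Since $H=O(E\log(sm))$, $\Delta=(k+1)\tau$, and $E\le4\min\{e,s\rho\}$, inequality (11) implies (9). $\square$

Comparing theorems 1 and 2 yields the answer to our question.

**Corollary 1**

1. *For $r\ge\tau\ge\tau_0$ and $e\ge\log^Cm$, the least size that suffices to simulate every $m$-state automaton with time overhead $\tau$, refractory period $r$, and energy at most $e$ is given by (1).*
2. *With time overhead $\tau_0$ and size $O(\sqrt m)$, refractory period $\lfloor m^{1/4-\varepsilon}\rfloor$ is achievable for every fixed $0<\varepsilon<1/4$, while some automata require peak rate $\Omega(m^{-1/4}/\log^2m)$.*
3. *For some automata, every simulation of size $O(\sqrt m)$ satisfies $\tau e\rho=\Omega(1/\log^4m)$. In particular, refractory period $r$ requires $\tau e=\Omega(r/\log^4m)$.*

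**Proof:** The upper bounds are those of theorem 1. For the lower bound in part 1, use $\rho\le1/r$ in theorem 2. Its last claim gives the first term of (1), the bound $s\rho\ge1/2$ gives the second, and the two arguments of the minimum in (9) give the other two. Here $\log(sm)=O(\log(mr))$ by the upper bound. Parts 2 and 3 follow from (9) with $s=O(\sqrt m)$. $\square$

Since $\tau\rho$ counts the spikes of the busiest neuron per input bit, part 3 shows that frequent firing is unavoidable in low-energy neural automata of optimal size. For example, take the logarithmic energy achieved by Šíma (2014). Whatever the time overhead, some inputs then make a hidden neuron fire on average once in every $O(\log^5m)$ bits.

## 7 Conclusions

We have determined, up to polylogarithmic factors, how the size of a neural automaton depends on its refractory period, time overhead, and energy. At optimal size $s$ and constant time overhead, every hidden neuron can rest for $s^{1/2-\varepsilon}$ steps and not for $s^{1/2+\varepsilon}$ steps. Such a long rest requires high energy, because the network has to remember which neurons it has recently used.

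Several problems remain open. Our bounds differ by polylogarithmic factors, the constants in the construction are large, and formula (1) does not cover $r<\tau$. The lower bound uses worst-case inputs, and random inputs may permit a longer rest. Finally, one could let each neuron enforce its own refractory period through an internal timer. Theorem 1 remains valid in that model, but the timers provide memory that costs no spikes, so the proof of theorem 2 does not apply.

## References

Alon, N., Dewdney, A. K., & Ott, T. J. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM, 38*(2), 495–514.

Garg, S., & Schneider, J. (2019). The space complexity of mirror games. In *Proceedings of the 10th Innovations in Theoretical Computer Science Conference (ITCS 2019)*.

Horne, B. G., & Hush, D. R. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks, 9*(2), 243–252.

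Indyk, P. (1995). Optimal simulation of automata by neural nets. In *Proceedings of STACS 1995, LNCS 900* (pp. 337–348). Berlin: Springer-Verlag.

Ishai, Y., Kushilevitz, E., Ostrovsky, R., & Sahai, A. (2004). Batch codes and their applications. In *Proceedings of STOC 2004* (pp. 262–271). New York: ACM.

Lennie, P. (2003). The cost of cortical computation. *Current Biology, 13*(6), 493–497.

Loomis, L. H., & Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society, 55*(10), 961–962.

Lupanov, O. (1973). On the synthesis of threshold circuits. *Problemy Kibernetiki, 26*, 109–140.

Minsky, M. (1967). *Computation: Finite and infinite machines.* Englewood Cliffs, NJ: Prentice-Hall.

Musatov, D., Romashchenko, A., & Shen, A. (2011). Variations on Muchnik's conditional complexity theorem. *Theory of Computing Systems, 49*(2), 227–245.

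Naor, J., & Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing, 22*(4), 838–856.

Rawat, A. S., Song, Z., Dimakis, A. G., & Gál, A. (2016). Batch codes through dense graphs without short cycles. *IEEE Transactions on Information Theory, 62*(4), 1592–1604.

Seidel, R. (1991). Small-dimensional linear programming and convex hulls made easy. *Discrete & Computational Geometry, 6*, 423–434.

Šíma, J. (2014). Energy complexity of recurrent neural networks. *Neural Computation, 26*(5), 953–973.

Stoeckl, M. (2023). Streaming algorithms for the missing item finding problem. In *Proceedings of SODA 2023*. arXiv:2211.05170.

Uchizawa, K., Douglas, R., & Maass, W. (2006). On the computational power of threshold circuits with sparse activity. *Neural Computation, 18*(12), 2994–3008.

Upfal, E., & Wigderson, A. (1987). How to share memory in a distributed system. *Journal of the ACM, 34*(1), 116–127.

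Wang, Z. (2026). The sparsity ceiling: Where spiking networks can and cannot trade activity for energy. arXiv:2607.26648.

Wenger, R. (1991). Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *Journal of Combinatorial Theory, Series B, 52*(1), 113–116.

Willmore, B., & Tolhurst, D. J. (2001). Characterizing the sparseness of neural codes. *Network: Computation in Neural Systems, 12*(3), 255–270.
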